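# Demand-Oblivious Single-Path Routing for Request Scheduling in Undirected Edge Computing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Stackelberg models of edge computing, the operator installs one route for each pair of ingress and computing nodes, and the ingress nodes then split their requests. Routes and splits depend on each other, so they are usually recomputed together whenever the demand changes. We show that, in undirected networks where any open node can process any request, the routes can be fixed once at a bounded cost in bandwidth. Every connected $n$-node network has a single-path routing table, computable in randomized polynomial time, with the following property. If request rates and node capacities, each at most $W$, can be served by some multipath routing within the link bandwidths $B_e$, then they can be served on the table with the same node loads and with load $O((B_e+W)\log n)$ on each link $e$. When $W$ is at most the smallest bandwidth, the overhead is a factor $O(\log n)$, and we prove a lower bound of $\Omega(\log n/\log\log n)$. The main step is a rounding theorem for arbitrary distributions of spanning trees that holds for all demands simultaneously. For directed networks and for destination-based tables, the overhead can be $\Omega(\sqrt n)$.**

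***Index Terms*—Edge computing, request scheduling and routing, oblivious routing, spanning trees, Stackelberg game.**

## I. Introduction

A request entering an edge network can usually be processed at many nodes. The operator decides how traffic travels between two nodes, while the ingress nodes decide where their traffic goes.

Xiang, Elias, Martignon, Di Nitto and Niyato [1] model this division as a Stackelberg game. Requests are split only at their ingress, and each piece follows one path chosen by the leader. They identify a circular dependence at the center of the problem: good paths depend on the splits, and good splits depend on the paths. Their algorithm alternates between the two decisions, and its quality is assessed numerically. Since they also allow frequent replanning, the routes may have to change each time.

We ask whether this dependence can be removed. Can one route per pair, chosen from the topology and bandwidths alone, serve every future demand and every capacity plan?

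When destinations are prescribed, the answer is no. On a bounded-degree network, every single-path table sends $\Omega(\sqrt n)$ routes of some permutation through one link [2], [3], even when the optimal congestion is logarithmic. We show that the freedom to choose the processing node removes this barrier.

Throughout, any open node can process any request, and $W$ bounds the rate of each ingress and the capacity of each node. Our contributions are as follows:

- We prove a rounding theorem for undirected networks (Theorem 1). Each pair independently draws a spanning tree from an arbitrary distribution and keeps its tree path. With high probability, *every* schedule can be rearranged, without changing any node load, so that each link carries at most $1+\varepsilon$ times its mean load plus $O(\varepsilon^{-3}W\log n)$.
- We deduce that one table serves every centrally feasible scenario with link loads $O((B_e+W)\log n)$ (Theorem 2). No additional computing capacity is needed.
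- We apply this to the follower game of [1], with all open nodes offered at equal prices. With bandwidth of the above order, every equilibrium has total latency, summed over all links and open nodes, at most that of any stable centralized solution on the original network (Corollary 1).
- We prove lower bounds (Theorem 3). The term $W\log n$ in Theorem 1 is optimal for fixed $\varepsilon$, and Theorem 2 is optimal up to a factor $O(\log\log n)$ when all bandwidths equal $W$. Directed networks and destination-based tables admit no polylogarithmic guarantee.

Section II reviews earlier work and Section III outlines the method. Sections IV and V define the model and the game. Section VI states and proves the upper bounds, Section VII proves the lower bounds, and Section VIII concludes.

## II. Related Work

The interaction between routing and server selection has been studied in content distribution. Jiang et al. [4] show that optimizing the two separately can lead to suboptimal equilibria, and Frank et al. [5] use server selection for traffic engineering. Our concern is a worst-case guarantee for routes that never change.

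For *known* demands, one path per pair costs little. Dinitz, Garg and Goemans [6] round a single-source flow with an additive error equal to the largest demand. Debgupta, Morell and Skutella [7] extend this to several sources and sinks, which is the routing model of [1]. These results also hold in directed graphs, but their paths depend on the demand.

Oblivious routing removes that dependence by splitting each pair over many paths. Räcke [8] obtained the optimal ratio $O(\log n)$. Andersen and Feige [9] formulate his method for spanning trees, where it yields $O(\log n\log\log n)$ with the trees of Abraham and Neiman [10]. A recent preprint of Hajiaghayi [11] improves this to $O(\log n)$. Sampling one path per pair works for any one fixed demand [12], but fails for demands chosen after the paths.

Semi-oblivious routing [13] fixes several paths per pair and adapts their rates. The closest result to ours is due to Zuzic, Haeupler and Roeyskoe [14]. They obtain ratio $O(\log^3 n/\log\log n)$ for $\{0,1\}$-demands with $O(\log n/\log\log n)$ paths per pair. They also show that, for prescribed destinations, asymptotically fewer paths cannot give a polylogarithmic ratio.

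From [14] we borrow the ideas of sampling from an oblivious routing and of seeking a failure probability exponentially small in the size of the demand. We also use the known devices of grouping terminals along a spanning tree [15] and sparsifying a dual solution by sampling [16].

We know of no earlier polylogarithmic guarantee for general undirected networks with one fixed path per pair and adaptive destinations.

## III. Approach Overview

Suppose that a tree $T$ carries requests $s_i\to t_i$, and order the ingress nodes along a depth-first walk of $T$. Requests that are $O(\log n)$ positions apart can exchange destinations at an additive cost of $O(\log n)$ per link, because the walk uses each link only twice. Every tree therefore offers many cheap exchanges.

An exchange is useful only if the new pair actually drew a tree that offers it. This may be very unlikely for each individual pair, and the demand is chosen after the draws. We therefore count exchanges globally. Describing $k$ requests takes $O(k\log n)$ bits, whereas missing $Ck\log n$ expected exchanges has probability $n^{-\Omega(Ck)}$.

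Routing half of the remaining demand repeatedly would lose another logarithm. We avoid this by working with link lengths in the dual linear program. A large dual violation forces many cheap exchanges, counted across all scales together (Lemma 4). A typical table cannot miss that many (Lemma 3).

## IV. System Model

### A. Capacities and Schedules

The network is a connected simple undirected graph $(V,E)$ with $n\ge2$ nodes. Link $e$ has bandwidth $B_e>0$, shared by its two directions.

A *scenario* specifies a request rate $\lambda_v\ge0$ and a computing capacity $D_v\ge0$ at each node. A node is *open* if $D_v>0$. The scenario is *$W$-bounded* if all rates and capacities are at most $W$. In the experiments of [1], $W$ is at most a few times the smallest bandwidth.

A *schedule* is a nonnegative matrix $y=(y_{st})_{s,t\in V}$, where $y_{st}$ is the rate entering at $s$ and processed at $t$. Its column sums $x_t(y)$ are the node loads. It *serves* a scenario if its row sums are the $\lambda_s$ and $x_t(y)\le D_t$ for all $t$. Two schedules are *equivalent* if they have the same row sums and the same column sums.

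Our benchmark is a *central solution*. It consists of a schedule serving the scenario and a division of each $y_{st}$ among arbitrary $s$–$t$ paths, with resulting link loads $f^*_e\le B_e$.

### B. Request Routing

A *table* assigns a simple $s$–$t$ path $R_{st}$ to each ordered pair, with $R_{ss}$ empty. Write $T[s,t]$ for the $s$–$t$ path in a spanning tree $T$. Given a table and a distribution $\mu$ of spanning trees, the *load* and the *mean load* of link $e$ are
$$
f_e(y)=\sum_{s,t:\,e\in R_{st}}y_{st},\qquad
\bar f_e(y)=\sum_{s,t}y_{st}\Pr_{T\sim\mu}\big[e\in T[s,t]\big].
$$

For $e\in T$, let $c_T(e)$ be the total bandwidth of the links joining the two components of $T-e$. Put $c_T(e)=0$ for $e\notin T$. We use the following known result.

**Fact 1** ([11]; see also [9, Theorem 6 and Section 4.5]). *Every network has a distribution $\mu$ of spanning trees with*
$$
\mathbb E_{T\sim\mu}\,c_T(e)\le\rho B_e\quad\text{for all }e\in E, \tag{1}
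$$
*where $\rho=O(\log n)$. For rational bandwidths, it can be computed in polynomial time.*

Using [10] in place of the preprint [11] gives $\rho=O(\log n\log\log n)$. Our proofs use only (1).

**Lemma 1.** *If $\mu$ satisfies (1) and $y$ is the schedule of a central solution, then $\bar f_e(y)\le\rho B_e$ for all $e$.*

*Proof.* For $e\in T$, the path $T[s,t]$ contains $e$ exactly when $s$ and $t$ lie in different components of $T-e$. All such traffic crosses this cut in the central solution, so its total rate is at most $c_T(e)$. Take expectations. ∎

## V. Stackelberg Game Formulation

### A. Leader Problem

The leader chooses the table once, using Algorithm 1. It may subsequently change the capacities in any way, but it never changes a route.

> **Algorithm 1** *Construction of the table from a distribution $\mu$*
>
> 1: For every $(s,t)\in V\times V$, independently draw $T_{st}\sim\mu$.
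>
> 2: Set $R_{st}=T_{st}[s,t]$.

### B. Follower Game

Let $V'$ be the set of open nodes, and let $\hat B_e$ be the installed bandwidth of link $e$. Each node $s$ with $\lambda_s>0$ is a follower and divides $\lambda_s$ among $V'$. Let $E_s$ be the set of links on its routes to $V'$. Its disutility is
$$
U_s(y)=p_s\lambda_s+\sum_{v\in V'}\frac{w_p}{D_v-x_v(y)}+\sum_{e\in E_s}\frac{w_l}{\hat B_e-f_e(y)},
$$
where $w_p,w_l>0$. This is the follower game of [1] when every open node is offered to follower $s$ at the same price $p_s$.

A schedule is *stable* if all open nodes and all links are loaded strictly below capacity. An *equilibrium* is a stable schedule from which no follower has an improving deviation that preserves stability. The *total latency* is
$$
\Lambda(y)=\sum_{v\in V'}\frac{w_p}{D_v-x_v(y)}+\sum_{e\in E}\frac{w_l}{\hat B_e-f_e(y)}. \tag{2}
$$
The second sum includes idle links. Stability and total latency of a central solution are defined in the same way, using $B_e$ and $f_e^*$.

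## VI. Analysis

### A. Main Results

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mu$ be any distribution of spanning trees of a connected undirected $n$-node network, and let $0<\varepsilon\le1$. With probability at least $1-1/n$, the table of Algorithm 1 satisfies the following for all $W>0$. Every schedule $y$ with row and column sums at most $W$ has an equivalent schedule $y'$ such that*
$$
f_e(y')\le(1+\varepsilon)\bar f_e(y)+C\varepsilon^{-3}W\ln n\quad\text{for all }e\in E. \tag{3}
$$

**Theorem 2.** *Run Algorithm 1 on a connected undirected network with the distribution of Fact 1. With probability at least $1-1/n$, the following holds for all $W>0$. For every central solution of every $W$-bounded scenario, there is a schedule $y'$ serving that scenario with the same node loads and with*
$$
f_e(y')\le2\rho B_e+CW\ln n=O\big((B_e+W)\log n\big)\quad\text{for all }e\in E.
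$$

The scenario may be chosen with full knowledge of the table, and $y'$ can be found by linear programming. Theorem 2 follows immediately from Lemma 1 and Theorem 1 with $\varepsilon=1$.

To prove Theorem 1, fix
$$
\eta=\frac\varepsilon4,\qquad
H=\left\lceil\frac{800\ln n}{\eta^2}\right\rceil,\qquad
K=\frac{128}{\eta^2}\ln\frac{1024}{\eta^2}.
$$
Below, $T$ denotes a fresh tree drawn from $\mu$, as opposed to the trees $T_{st}$ of the table.

### B. A Property of the Random Table

A *list* $X$ is a sequence of $k\ge1$ *jobs* $(s_i,t_i,g_i)$. The $s_i$ are distinct nodes, the $t_i$ are distinct nodes, and $g_i\in\{1/n,2/n,\dots,1\}$.

The *size* $\gamma_i$ of job $i$ is the largest power of two not exceeding $g_i$. Sizes belong to the set $\mathcal S$ of powers of two in $(1/(2n),1]$, and $|\mathcal S|\le\log_2n+2$. For $i<j$, put
$$
\sigma_{ij}=g_i+g_j,\qquad \tau_{ij}=(1-\eta)g_j+\tfrac38\eta\sigma_{ij}.
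$$

For every spanning tree, fix a depth-first walk and order the nodes by first visit. Two jobs $i\ne j$ are *$T$-neighbors* if fewer than $2H$ jobs of size $\max(\gamma_i,\gamma_j)$ have their ingress strictly between $s_i$ and $s_j$ in the order of $T$. The definition has two immediate consequences:

- **(N1)** Job $j$ has at most $4H$ $T$-neighbors of any given size $\gamma\ge\gamma_j$, namely at most $2H$ on each side.
- **(N2)** Let $X_r$ be the sublist of jobs of size at least $r$. Two of its jobs are $T$-neighbors in $X_r$ exactly when they are $T$-neighbors in $X$.

A *test* consists of a list of $k$ jobs and a sequence $F$ of $M\ge1$ links. Let $F(P)$ count the entries of $F$ on a path $P$, with multiplicity. If $i<j$ are $T$-neighbors, define
$$
a_{ij}(T)=\mathbf 1\big[F(T[s_i,t_j])<M\tau_{ij}\big],\qquad
b_{ij}(T)=\exp\big(-\eta^2M\sigma_{ij}/128\big).
$$
Otherwise, set both quantities to zero. Let
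$$
a=\sum_{i<j}a_{ij}(T_{s_it_j}),\qquad \bar a=\mathbb E_T\sum_{i<j}a_{ij}(T),
$$
and define $b$ and $\bar b$ analogously. The draw $(T_{st})$ is *regular* if every test satisfies
$$
a\ge\bar a/2-u,\qquad b\le2\bar b+u,\qquad\text{where }u=5(k+M)\ln n. \tag{4}
$$

**Lemma 2.** *The draw is regular with probability at least $1-1/n$.*

*Proof.* Fix a test. The pairs $(s_i,t_j)$ are distinct, so $a$ and $b$ are sums of independent $[0,1]$-valued variables, with means $\bar a$ and $\bar b$. Any such sum $Z$ satisfies
$$
\mathbb E\exp(-Z)\le\exp(-\mathbb EZ/2),\qquad \mathbb E\exp(Z)\le\exp(2\,\mathbb EZ).
$$
By Markov's inequality, each condition in (4) fails with probability at most $\exp(-u)$.

There are at most $n^{3k+2M}$ tests with parameters $k$ and $M$. The total failure probability is therefore at most
$$
2\sum_{k,M\ge1}n^{-2k-3M}=\frac{2}{(n^2-1)(n^3-1)}\le\frac1n. \qquad ∎
$$

### C. Counting Cheap Exchanges

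Fix link lengths $\ell_e\ge0$ with $\sum_e\ell_e=1$, and write $\ell(P)$ for the length of a path. We need three notions.

- A list is *blocked* if $\ell(R_{s_it_j})\ge\tau_{ij}+\eta\sigma_{ij}/8$ for all $i<j$.
- A pair $i<j$ is *$T$-cheap* if its jobs are $T$-neighbors and $\ell(T[s_i,t_j])\le\tau_{ij}-\eta\sigma_{ij}/8$.
- Job $i$ is *heavy* if $\mathbb E_T\,\ell(T[s_i,t_i])\le(1-2\eta)g_i$.

For a given list, put
$$
\Gamma=\sum_i\gamma_i,\qquad
Q_T=\sum_{T\text{-cheap }i<j}\min(\gamma_i,\gamma_j),\qquad
Q=\mathbb E_TQ_T.
$$

**Lemma 3.** *If the draw is regular and the list is blocked, then*
$$
Q\le\big(\eta^2H/8+80\ln n\big)\Gamma+40(K+1)|\mathcal S|\ln n.
$$

*Proof.* For $r\in\mathcal S$, let $N_r$ be the expected number of $T$-cheap pairs within $X_r$. Suppose that $k=|X_r|\ge1$, and let $M=\lceil K/r\rceil$. Draw the $M$ entries of $F$ independently from the distribution $\ell$, and consider the test $(X_r,F)$. By (N2), its neighbor relations agree with those of $X$. For every path $P$, the count $F(P)$ is binomial with parameters $M$ and $\ell(P)$.

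*Table routes.* For a pair $i<j$ in $X_r$, put $\theta=\tau_{ij}+\eta\sigma_{ij}/8$. Then $\theta\le\sigma_{ij}$ and $\theta\le\ell(R_{s_it_j})\le1$. Comparing with a binomial of success probability $\theta$ and applying the Chernoff lower-tail bound gives
$$
\Pr_F\big[F(R_{s_it_j})<M\tau_{ij}\big]
\le\exp\left(-\frac{(M\eta\sigma_{ij}/8)^2}{2M\theta}\right)
\le\exp\left(-\frac{\eta^2M\sigma_{ij}}{128}\right).
$$
Hence $\mathbb E_Fa\le b$. Note that $b$ and $\bar b$ depend on $F$ only through $M$.

*Cheap paths.* If the pair is $T$-cheap, then $F(T[s_i,t_j])$ has variance at most $M\sigma_{ij}$. Since $M\sigma_{ij}\ge K$, Chebyshev's inequality gives
$$
\Pr_F\big[F(T[s_i,t_j])\ge M\tau_{ij}\big]\le\frac{64}{\eta^2M\sigma_{ij}}\le\frac12.
$$
Hence $\mathbb E_F\bar a\ge N_r/2$.

*The value of $\bar b$.* Charge each pair of neighbors to its smaller job, breaking ties arbitrarily. If the larger size is $2^hr$, then $M\sigma_{ij}\ge2^hK$. By (N1) and the choice of $K$,
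$$
\bar b\le4Hk\sum_{h\ge0}\left(\frac{\eta^2}{1024}\right)^{2^h}\le\frac{\eta^2Hk}{128}.
$$

Since (4) holds for every $F$, we may average it over $F$:
$$
N_r/4-u\le\mathbb E_Fa\le b\le2\bar b+u.
$$
Consequently,
$$
N_r\le\big(\eta^2H/16+40\ln n\big)|X_r|+40\lceil K/r\rceil\ln n. \tag{5}
$$
This also holds when $X_r$ is empty. Multiply (5) by $r$ and sum over $\mathcal S$. The lemma follows because $Q\le\sum_r rN_r$, $\sum_r r|X_r|\le2\Gamma$, and $r\lceil K/r\rceil\le K+1$. ∎

**Lemma 4.** *If all jobs are heavy and $\Gamma\ge12H/\eta$, then*
$$
Q\ge\big(\eta^2H/4-1/2\big)\Gamma.
$$

*Proof.* Call job $i$ *short* in $T$ if $\ell(T[s_i,t_i])\le(1-\eta)g_i$. By Markov's inequality, a heavy job fails to be short with probability at most $(1-2\eta)/(1-\eta)\le1-\eta$. The total size $\Gamma_T$ of the short jobs therefore satisfies
$$
\mathbb E_T\Gamma_T^2\ge(\mathbb E_T\Gamma_T)^2\ge\eta^2\Gamma^2. \tag{6}
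$$

Fix $T$ and put $\delta=\eta/4$. Let $z_i$ be the length of the depth-first walk up to its first visit to $s_i$. The positions $z_i$ lie in $[0,2]$ and are nondecreasing in the order of $T$. Moreover, $\ell(T[s_i,s_j])\le|z_i-z_j|$.

The *cell* of job $i$ is the interval $[m\delta\gamma_i,(m+1)\delta\gamma_i)$, with integer $m$, that contains $z_i$. All cells lie in $[0,3)$. Any two are nested or disjoint, because sizes are powers of two.

Jobs with the same cell form a *group*. They have the same size and are consecutive, in the order of $T$, among the jobs of that size. We assign each job a set $J_i$ of measure $\delta\gamma_i$:

- If its group has fewer than $H$ jobs, $J_i$ is its cell, with Lebesgue measure.
- Every other group is divided into consecutive runs of between $H$ and $2H$ jobs. A run of jobs of size $\gamma$ receives a new atom of measure $\delta\gamma$, which serves as $J_i$ for all its jobs.

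The atoms have total measure at most $\delta\Gamma/H$. The space consisting of $[0,3)$ and the atoms thus has measure at most
$$
3+\delta\Gamma/H\le2\delta\Gamma/H. \tag{7}
$$

Suppose that $J_i$ and $J_j$ intersect, where $i\ne j$. Their intersection then has measure $\delta\min(\gamma_i,\gamma_j)$. We claim that the jobs are $T$-neighbors and that $|z_i-z_j|\le\delta\sigma_{ij}$.

This is immediate for two jobs of one run. Otherwise, both sets are cells, and the larger cell contains both positions, which gives the distance bound. Every job of the larger size lying between the two jobs has its position in that cell. It therefore belongs to the cell's group, which has fewer than $H$ members. This proves the claim.

If, in addition, $i<j$ and both jobs are short, then
$$
\ell(T[s_i,t_j])\le\ell(T[s_i,s_j])+\ell(T[s_j,t_j])
\le\tfrac14\eta\sigma_{ij}+(1-\eta)g_j=\tau_{ij}-\tfrac18\eta\sigma_{ij}.
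$$
The pair is thus $T$-cheap.

Let $\pi$ be the sum of the indicator functions of the sets $J_i$ over the short jobs. We have shown that
$$
\int\pi=\delta\Gamma_T,\qquad \int\pi^2\le\delta(\Gamma+2Q_T).
$$
By (7) and the Cauchy–Schwarz inequality, $\Gamma_T^2\le(2\Gamma/H)(\Gamma+2Q_T)$. Taking expectations and applying (6) completes the proof. ∎

**Lemma 5.** *For a regular draw and any lengths $\ell$ as above, every blocked list of heavy jobs satisfies*
$$
\Gamma\le\Gamma_0:=\max\{12H/\eta,\;3(K+1)|\mathcal S|\}=O(\varepsilon^{-3}\ln n).
$$

*Proof.* If $\Gamma\ge12H/\eta$, Lemmas 3 and 4 give
$$
\big(\eta^2H/8-80\ln n-1/2\big)\Gamma\le40(K+1)|\mathcal S|\ln n.
$$
Since $\eta^2H/8\ge100\ln n$, the coefficient on the left is at least $19\ln n$. ∎

### D. From Link Lengths to Schedules

*Proof of Theorem 1.* By Lemma 2, it suffices to treat a regular draw. Scale so that $W=1$. We prove (3) with additive term $2\Gamma_0+1$.

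A nonnegative matrix with row and column sums at most one is a convex combination of partial permutation matrices. Equivalence and (3) are preserved under convex combinations. We may therefore assume that $y$ sends one unit from $s_i$ to $t_i$ for $i=1,\dots,k$, where $1\le k\le n$, the $s_i$ are distinct, and the $t_i$ are distinct. The equivalent schedules are the doubly stochastic matrices on these rows and columns.

By the minimax theorem,
$$
\min_{y'}\max_e\big[f_e(y')-(1+\varepsilon)\bar f_e(y)\big]
=\max_\ell\Big[A(\ell)-(1+\varepsilon)\sum_id_i\Big]. \tag{8}
$$
Here $\ell$ ranges over probability vectors on $E$, and $d_i=\mathbb E_T\,\ell(T[s_i,t_i])$. The quantity $A(\ell)$ is the minimum cost of an assignment with costs $\ell(R_{s_it_j})$.

Fix $\ell$. Assignment duality gives real numbers $\varphi_i,\psi_i$ with $\sum_i(\varphi_i-\psi_i)=A(\ell)$ and
$$
\varphi_i-\psi_j\le\ell(R_{s_it_j})\quad\text{for all }i,j. \tag{9}
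$$
Increase each $\psi_i$ by less than $1/n$ so that $g_i:=\varphi_i-\psi_i$ is an integer multiple of $1/n$. Then (9) still holds and $A(\ell)\le1+\sum_ig_i$. Also $g_i\le1$, because routes are simple paths.

Let $I$ be the set of indices with $g_i>0$ and $d_i\le(1-2\eta)g_i$. Every other index satisfies
$$
g_i\le\frac{d_i}{1-2\eta}\le(1+\varepsilon)d_i.
$$

If $I$ is nonempty, list its jobs in nonincreasing order of $\varphi_i-\eta g_i/2$. All of them are heavy. For $i<j$ in this order, (9) gives
$$
\ell(R_{s_it_j})\ge\varphi_i-\varphi_j+g_j
\ge\tfrac12\eta(g_i-g_j)+g_j=\tau_{ij}+\tfrac18\eta\sigma_{ij}.
$$
The list is therefore blocked, and Lemma 5 yields $\sum_{i\in I}g_i\le2\Gamma_0$.

In all cases, $A(\ell)\le(1+\varepsilon)\sum_id_i+2\Gamma_0+1$. Substituting into (8) proves the theorem. ∎

### E. The Follower Game

The followers need not be told the schedule $y'$. As observed in [1], their game has a potential, so their equilibria inherit a latency guarantee.

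**Corollary 1.** *Take a table satisfying the conclusion of Theorem 2, fix $W>0$, and install bandwidths*
$$
\hat B_e=(2\rho+1)B_e+CW\ln n.
$$
*For every $W$-bounded scenario with a stable central solution, the game of Section V-B has an equilibrium. The total latency (2) of every equilibrium is at most that of every stable central solution with the original bandwidths.*

*Proof.* Apply Theorem 2 to a stable central solution. The resulting schedule $y'$ has the same node loads, and
$$
\hat B_e-f_e(y')\ge B_e\ge B_e-f_e^*\quad\text{for all }e.
$$
Thus $y'$ is stable and has no larger total latency.

The difference $\Lambda-U_s$ does not depend on the strategy of follower $s$. The stable schedules form a convex, relatively open subset of the product of the strategy simplices. On this set, $\Lambda$ is convex and differentiable, and it diverges as any queue approaches saturation. It therefore has a minimizer, which is an equilibrium.

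Now let $y$ be any equilibrium. The derivative of $\Lambda$ is nonnegative when any one row of $y$ moves toward the corresponding row of $y'$. Summing over rows gives $\nabla\Lambda(y)\cdot(y'-y)\ge0$. Convexity then gives $\Lambda(y)\le\Lambda(y')$. ∎

## VII. Lower Bounds

A table is *destination-based* if the next link of $R_{st}$ at each node depends only on that node and on $t$. In a directed network, both tables and central solutions must use directed paths.

**Theorem 3.** *Each of the following holds for infinitely many $n$.*

*(a) There are an undirected network and a distribution $\mu$ for which, with any table and any $\varepsilon\le1$, the additive term in (3) must be $\Omega(W\log n)$.*

*(b) There is an undirected network with unit bandwidths such that, for every table, some $1$-bounded scenario has a central solution but forces load $\Omega(\log n/\log\log n)$ on a link.*

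*(c) For destination-based tables, (b) holds with $\Omega(\sqrt n)$.*

*(d) For directed networks and arbitrary tables, (b) holds with $\Omega(\sqrt n)$.*

*Proof.* For (a)–(c) we use a two-hub network, as in the lower bound of [14]. Join two hubs by $h$ internally disjoint two-link paths, called *lanes*. Attach $N$ ingress leaves to the first hub and $N$ computing leaves to the second. All bandwidths are one, and $n=2N+h+2$. Every route from an ingress leaf to a computing leaf uses exactly one lane.

First let $N=k(2h)^k$. We claim that every table has $k$ ingress leaves and $k$ computing leaves whose $k^2$ routes all use the same lane. This follows from the counting argument of Kővári, Sós and Turán [17].

Some lane is used by at least $N^2/h$ pairs. Let $m_t$ count the ingress leaves whose route to computing leaf $t$ uses this lane. By convexity and $N/h\ge2k$,
$$
\sum_t\binom{m_t}{k}\ge N\binom{N/h}{k}\ge\frac{N}{(2h)^k}\binom Nk=k\binom Nk.
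$$
Some set of $k$ ingress leaves is therefore counted for at least $k$ computing leaves, proving the claim.

Give the selected ingress leaves unit rates and the selected computing leaves unit capacities. Set all other rates and capacities to zero. Every schedule serving this scenario puts load $k$ on the selected lane.

(a) Take $h=4$, so that $k=\Theta(\log n)$. Let $\mu$ be uniform on four spanning trees, each containing a different complete lane. A matching of the selected leaves has mean load $k/4$ on each lane link, while every equivalent schedule has load $k$ on the selected lane. The additive term is thus at least $k-(1+\varepsilon)k/4\ge k/2$. Scaling gives the claim for every $W$.

(b) Take $h=k$, so that $k=\Theta(\log n/\log\log n)$. A central solution sends one unit along each lane.

(c) Take $N=h^2$ instead. The lane used after the first hub depends only on the destination, so some $h$ computing leaves share a lane. Open these leaves with unit capacity, and give unit rates to any $h$ ingress leaves. A central solution uses all the lanes, whereas the table puts load $h=\Omega(\sqrt n)$ on one of them.

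(d) We adapt the directed example of Azar et al. [18]. Take arcs $u_i\to v_i$ for $1\le i\le h$. For each two-element set $\{i,j\}$, add a node $s_{ij}$ with arcs to $u_i$ and $u_j$, and a node $t_{ij}$ with arcs from $v_i$ and $v_j$. All bandwidths are one, and $n=h^2+h$.

The route from $s_{ij}$ to $t_{ij}$ uses $u_i\to v_i$ or $u_j\to v_j$. By averaging, there are an index $i$ and a set $J$ of at least $(h-1)/2$ other indices such that this route uses $u_i\to v_i$ for every $j\in J$.

Give unit rates to the nodes $s_{ij}$ and unit capacities to the nodes $t_{ij}$ with $j\in J$. For distinct $j,j'\in J$, the only path from $s_{ij}$ to $t_{ij'}$ also uses $u_i\to v_i$. Every schedule serving the scenario therefore puts load $|J|=\Omega(\sqrt n)$ on that arc. A central solution sends each $s_{ij}$ to $t_{ij}$ through $u_j\to v_j$. ∎

## VIII. Conclusion

In undirected edge networks with interchangeable computing nodes, routing can be separated from capacity planning and request scheduling. One fixed path per pair supports every centrally feasible $W$-bounded scenario, with unchanged node loads and link loads $O((B_e+W)\log n)$. When $W$ is at most the smallest bandwidth, the best worst-case bandwidth factor lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$.

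These guarantees concern link loads and latency under additional bandwidth. They do not bound route lengths or the operator's profit. Two questions remain open: whether the $\log\log n$ gap can be closed, and whether a constant factor is attainable when $W$ is much smaller than every bandwidth.
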